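# PROGRAMMING UNDER UNCERTAINTY: THE SIZE OF THE EQUIVALENT LINEAR PROGRAM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A two-stage linear program whose random right-hand side takes $k$ values is equivalent to a linear program containing $k$ copies of the second stage. We ask how much smaller an exact equivalent can be when the second stage is fixed and rational. In the first part we show that, if the values and probabilities are rational numbers of at most $L$ bits, the expected recourse function has an exact linear representation with $\sqrt k\,L^{O(1)}$ variables and constraints. The constants depend on the second stage. In the second part we show that the exponent $1/2$ cannot be lowered for any such second stage whose value is not linear on its domain. We also show that the dependence on the size of the second stage cannot be polynomial. Finally, we treat sampled distributions and uniform distributions on integer cubes.

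## I. INTRODUCTION

We consider the two-stage linear program under uncertainty

$$
\begin{array}{ll}
\text{Minimize} & cx+E_\xi\{qy\}\\
\text{subject to} & Ax=b,\qquad Tx+My=\xi,\qquad x\ge 0,\quad y\ge 0,
\end{array}\tag{1}
$$

where $M$ has $m$ rows and only $\xi$ is random. It takes the values $\xi^1,\dots,\xi^k$ with positive probabilities $f^1,\dots,f^k$. We assume that $\pi M\le q$ has a solution, and put

$$
\varphi(t)=\min\{qy\mid My=t,\ y\ge0\},\qquad Q(\chi)=\sum_{\ell=1}^k f^\ell\varphi(\xi^\ell-\chi).
$$

The function $\varphi$ is $+\infty$ outside the cone $\operatorname{pos}M$ generated by the columns of $M$. Problem (1) amounts to minimizing $cx+Q(Tx)$ under the first-stage constraints.

Wets [14, Section III.B], following Dantzig and Madansky [4], writes (1) as a linear program with one copy of $M$ for each value of $\xi$. He remarks that the repetition of identical blocks may simplify the computation. We ask whether it allows the program itself to be made smaller.

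**(2) Definition:** A *linear representation of size $N$* of a polyhedron $P$ is a description
$$P=\{v\mid Uv+U'y=h\ \text{ for some } y\in\mathbb R^N,\ y\ge0\}.$$
We write $\operatorname{size}(Q)$ for the least size of a linear representation of the epigraph of $Q$.

This is the extension complexity of the epigraph. At most $N+m+1$ of the equations are independent. Substituting $v=(Tx,\theta)$ and minimizing $cx+\theta$ gives a linear program equivalent to (1), for every choice of $A,b,c,T$. The classical program shows that $\operatorname{size}(Q)=O(k)$.

**(3) Theorem:** *Let $M$ and $q$ be rational.*

*(a) There is a constant $C=C(M,q)$ with the following property. If every $f^\ell$ and every component of every $\xi^\ell$ is a quotient of integers of at most $L$ binary digits, then*
$$\operatorname{size}(Q)\le C\sqrt k\,L^{C}.$$

*(b) If $\varphi$ is not linear on $\operatorname{pos}M$, then for all large $k$ there is such a distribution, with at most $k$ values and $L=O(\log k)$, for which $\operatorname{size}(Q)=\Omega(\sqrt{k/\log k})$.*

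Part (a) is the main result. To our knowledge, no bound $o(k)$ was known for a general fixed second stage. The new program may be dense, and we make no claim about running time.

Scenario aggregation [12] also gives small programs, but they depend on the first stage and do not represent all of $Q$. The closest results concern polygons.

- Regular $n$-gons have representations of size $O(\log n)$ [2, 6], while generic $n$-gons need size $\Omega(\sqrt n)$ [6]. Part (b) is a short reduction to the lower bound for integer polygons in [6].
- Shitov [11] proved the bound $O(n^{2/3})$ for all $n$-gons. This gives $O(k^{2/3})$, for arbitrary real data, in the separable case $M=(I,-I)$.
- Kwan, Sauermann and Zhao [10] obtained the square root of the number of vertices for polygons inscribed in a circle and for certain random polytopes of fixed dimension.

The epigraph of $Q$ can have about $k^m$ vertices. A square root of that number would therefore not improve on the classical program when $m\ge2$.

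From [10, 11] we take the idea of sharing variables between distant parts of a polyhedron and paying for the resulting errors out of the slack. We do this at every scale, and we keep the cost down by computing $Q$ from tables with $O(k)$ entries. The link between Boolean formulas and nonnegative rank comes from Hrubeš [7]. Splitting an address into two halves is the device of Hrubeš and Talebanfard [8].

Throughout, $\|\cdot\|$ is the maximum norm and $\lambda_+=\max(\lambda,0)$. Implied constants depend only on $M$ and $q$, unless we say otherwise. Section II proves the upper bound. Section III gives lower bounds and special cases.

## II. THE UPPER BOUND

### A. A Normal Form

In this section $M$ and $q$ may be real. Fix vectors $\pi_0,\dots,\pi_d$, rational if $M$ and $q$ are, such that $\varphi(t)=\max_i\pi_it$ on $\operatorname{pos}M$.

Each inequality $\gamma t\ge0$ in a fixed description of $\operatorname{pos}M$ induces the single constraint $\gamma\chi\le\min_\ell\gamma\xi^\ell$. Thus $O(1)$ inequalities describe the domain of $Q$. If $d=0$, then $Q$ is affine on this domain, so we assume $d\ge1$.

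**(4) Definition:** Let $L$ be a positive integer. The distribution has *precision $L$* if $f^\ell\ge2^{-L}$ and $\|\xi^\ell\|\le2^L$ for all $\ell$, and if every cyclic sum
$$
\sum_{\nu=1}^{n}(\pi_{i_\nu}-\pi_{i_{\nu+1}})\,\xi^{\ell_\nu}\qquad(i_1,\dots,i_n\text{ distinct},\ i_{n+1}=i_1)
$$
is either zero or at least $2^{-L}$ in absolute value.

Note that then $k\le2^L$. A cyclic sum involves a bounded number of data, so the distributions in (3)(a) have precision $O(L)$. It suffices to prove the following.

**(5) Theorem:** *If the distribution has precision $L$, then $\operatorname{size}(Q)\le C\sqrt k\,L^C$, where $C$ depends only on the second stage.*

We may assume that $L$ exceeds any given constant. Put $w_i=(\pi_0-\pi_i)\chi$ and $\zeta_i^\ell=(\pi_0-\pi_i)\xi^\ell$. Vectors of $\mathbb R^d$ are given an additional coordinate of index $0$, equal to zero. On its domain, $Q(\chi)=\pi_0(E\xi-\chi)+G_0(w)$, where

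$$
G_0(w)=\sum_\ell f^\ell\max_{0\le i\le d}\,(w_i-\zeta^\ell_i),\qquad w\in\mathbb R^d. \tag{6}
$$

A *piece* is an affine function that agrees with $G_0$ on a nonempty open set. Let $\mathcal G$ be the set of pieces.

**(7) Lemma:** *After increasing $L$ by a constant, we have $\|\zeta^\ell\|\le2^L$ and the following.*

*(i) Each piece agrees with $G_0$ on a cube of radius $2^{-L}$ whose center $u$ satisfies $\|u\|\le2^L$.*

*(ii) The vertices of the epigraph of $G_0$ lie over $X=\{w\mid\|w\|\le\Delta\}$, where $\Delta=2d\,2^L$.*

Near a point where $G_0$ is affine, each term of (6) has a unique maximizing index $i(\ell)$. The system
$$w_i-w_{i(\ell)}\le\zeta_i^\ell-\zeta_{i(\ell)}^\ell\qquad(i\ne i(\ell),\ \ell=1,\dots,k)$$
holds strictly there. The right-hand sides along any directed cycle therefore have a positive sum, which is at least $2^{-L}$ by (4). Subtracting $2^{-L}/(d+1)$ from each right-hand side creates no negative cycle. Shortest-path potentials solve the tightened system and have norm $O(2^L)$. This proves (i).

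At a vertex, join two indices if they tie for the maximum in some term. The resulting graph is connected. Otherwise we could move the coordinates in a component not containing $0$ up and down together, and $G_0$ would be affine along that segment. Following paths from $0$ gives (ii). ∎

To make all level sets below bounded, define
$$G(w)=G_0(w)+(\|w\|-\Delta)_+,\qquad S(w,g)=G(w)-g(w)\quad(g\in\mathcal G).$$
The added term is a maximum of $2d+1$ affine functions and vanishes on $X$. For $z\in\mathbb R^d$, choose in each maximum the first term that is maximal at $z$. This gives an affine function $g_z\le G$ with $g_z(z)=G(z)$.

A *kernel* is a real function of two arguments. Its *nonnegative rank* is the least number of terms needed to write it as a sum of products of a nonnegative function of the first argument and a nonnegative function of the second. The next statement is the factorization argument of Yannakakis [16].

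**(8) Proposition:** *If $S$ has nonnegative rank $N$ on $X\times\mathcal G$, then $\operatorname{size}(Q)\le N+O(1)$.*

Write $S(w,g)=\sum_\nu\lambda_\nu(w)\mu_\nu(g)$ with nonnegative factors. Consider the set of $(w,\theta)$ for which some $y\ge0$ satisfies
$$\theta-g(w)=\sum_\nu\mu_\nu(g)y_\nu\qquad\text{for all }g\in\mathcal G.$$
This set is convex, lies in the epigraph of $G_0$, and contains all its vertices. The recession cone of that epigraph is the simplicial cone $\theta\ge\max(0,w_1,\dots,w_d)$. Adding its $d+1$ generators gives the whole epigraph. It remains to substitute for $w$ and $\theta$ and to add the induced constraints. ∎

### B. Kernels and Tables

Fix an integer $s$ with $0\le s\le L$. Call a number *small* if it is at most $L^{O(1)}$. For kernels, write
$$K\preceq K'\quad\text{if $K'-K$ has nonnegative rank at most }2^{s/2}L^{O(1)}.$$
The constructions below are nested only a bounded number of times, so the implied constants are uniform.

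A small number of such relations may be added or chained. They survive multiplication by a nonnegative function of one argument, and substitution in each argument separately. If the domain is partitioned into a small number of product sets, it suffices to prove a relation on each.

**(9) Lemma:** *Suppose $\pm K\preceq K'$. Let $\lambda$ and $\mu$ be functions of the first and second argument respectively, with values in $[-1,1]$. Then $\pm\lambda\mu K\preceq K'$.*

We have $2(K'+\lambda\mu K)=(1+\lambda\mu)(K'+K)+(1-\lambda\mu)(K'-K)$. Moreover $2(1\pm\lambda\mu)=(1+\lambda)(1\pm\mu)+(1-\lambda)(1\mp\mu)$ has nonnegative rank at most two. For the other sign, replace $\lambda$ by $-\lambda$. ∎

Let $H$ denote the Hamming distance between binary strings.

**(10) Lemma:** *If $n\le s+O(1)$ and $\tau:\{0,1\}^n\to[0,1]$, then $\pm(\tau(\alpha)-\tau(\alpha'))\preceq H(\alpha,\alpha')$. If $\tau$ takes only the values $0$ and $1$, then also $|\tau(\alpha)-\tau(\alpha')|\preceq H(\alpha,\alpha')$.*

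Split $\alpha=(\alpha_1,\alpha_2)$ into halves of length at most $\lceil n/2\rceil$. Then $H(\alpha,\alpha')-\tau(\alpha)+\tau(\alpha')$ equals
$$
\bigl[H(\alpha_2,\alpha_2')-\tau(\alpha_1,\alpha_2)+\tau(\alpha_1,\alpha_2')\bigr]
+\bigl[H(\alpha_1,\alpha_1')-\tau(\alpha_1,\alpha_2')+\tau(\alpha_1',\alpha_2')\bigr].
$$
Both brackets are nonnegative. The first depends on $\alpha'$ only through $\alpha_2'$, and the second depends on $\alpha$ only through $\alpha_1$. Each therefore has nonnegative rank at most $2^{\lceil n/2\rceil}$. For the other sign use $1-\tau$. For the last assertion, partition according to the values of $\tau(\alpha)$ and $\tau(\alpha')$, and note that $H\succeq0$. ∎

A *grid* is a set $\Gamma=\{z\in2^{-J}\mathbb Z^d\mid\|z\|<2^J\}$ with $J=O(L)$. The *digits* of $z$ are the binary digits of the integers $2^J(z_i+2^J)$. We let $H(z,z')$ count the digits in which $z$ and $z'$ differ.

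**(11) Definition:** A function $e:\Gamma\to\{0,1\}$ is *easy* if it is computed from the digits by a formula (a tree) with a small number of nodes, each gate being an arbitrary Boolean function of at most $s+O(1)$ inputs. A real function on $\Gamma$ is *tabulated* if it is a sum of a small number of terms $\tau(e_1(z),\dots,e_n(z))$, where $n\le s+O(1)$, the $e_\nu$ are easy, and $\tau$ is a real table with $|\tau|\le2^{O(L)}$.

We use the standard fact that the digits of a sum of polynomially many integers, and the comparison of two integers, have formulas of polynomial size with binary gates [13]. Multiplication by a dyadic constant is such a sum.

The following operations preserve tabulated functions:

- taking a linear combination of a small number of them, with coefficients bounded by $2^{O(L)}$;
- substituting a map between grids whose output digits are easy;
- multiplying by a coordinate of such a map (expand it in binary, and add one input to each table).

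**(12) Lemma:** *Let $\psi$ be tabulated and $|\gamma|\le2^{O(L)}$. There is an easy function equal to $1$ where $\psi\le\gamma$ and to $0$ where $\psi\ge\gamma+1$.*

If $\psi$ has the terms $\tau_1,\dots,\tau_n$, test whether $\sum_\nu\lfloor n\tau_\nu\rfloor\le n\gamma$. Each digit of $\lfloor n\tau_\nu\rfloor$ is one gate applied to easy functions. ∎

**(13) Proposition:** *In each of the following cases there is a small $F$ for which the relation holds.*

*(i) If $e$ is easy, then $|e(z)-e(z')|\preceq F\,H(z,z')$.*

*(ii) If $\psi$ is tabulated and $\mu\ge1$, then $\pm(\psi(z)-\psi(z'))\preceq F\mu\,H(z,z')$ on the set where $|\psi(z)|\le\mu$ and $|\psi(z')|\le\mu$. Here $F$ does not depend on $\mu$.*

For (i), apply (10) at every gate and add. The terms belonging to internal nodes other than the root cancel. What remains bounds $|e(z)-e(z')|$ by a sum over the leaves, so we may take for $F$ the number of leaves.

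For (ii), let $\tau_1,\dots,\tau_n$ be the terms of $\psi/\mu$, and put $I=\sum_\nu\lfloor\tau_\nu\rfloor$. Where $|\psi|\le\mu$ we have $-n-1\le I\le1$, and hence
$$
\psi/\mu=-n-1+\sum_{\gamma=-n}^{1}\mathbf 1[I\ge\gamma]+\sum_\nu(\tau_\nu-\lfloor\tau_\nu\rfloor).
$$
The indicators are easy. Every summand is therefore a table with values in $[0,1]$ and easy inputs. Apply (10) to the table and (i) to its inputs. ∎

Theorem (5) follows from (8) and the next two propositions.

**(14) Proposition:** *For $s=\lceil\log_2k\rceil$, the coefficients of $g_z$ are tabulated functions of $z$ on every grid.*

**(15) Proposition:** *If, for some $s$, the coefficients of $g_z$ are tabulated on every grid, then $S\succeq0$ on $X\times\mathcal G$.*

Proposition (14) is proved in the Appendix. The rest of this section proves (15).

### C. Local Coordinates

Let $\mathcal R$ consist of the nonzero $0$–$1$ vectors of $\mathbb R^d$ and their negatives. Fix a piece $g$ and a center $u$ given by (7). The function $S(\cdot,g)$ is convex and nonnegative, and it vanishes near $u$.

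**(16) Lemma:** *Every $v\in\mathbb R^d$ is a sum of at most $d$ vectors $\lambda r$, with $\lambda>0$ and $r\in\mathcal R$, each satisfying $S(u+\lambda r,g)\le S(u+v,g)$.*

Use the level sets of $v$:
$$v=\int_0^\infty\bigl(\mathbf 1_{\{i\mid v_i>t\}}-\mathbf 1_{\{i\mid v_i<-t\}}\bigr)\,dt.$$
Collecting equal level sets gives at most $d$ vectors $v'=\lambda r$. For each of them, $v_i'-v_{i'}'$ lies between $0$ and $v_i-v_{i'}$, for all $0\le i,i'\le d$.

The $\ell$-th term of (6) contributes $f^\ell\max_i(\delta_i+v_i-v_{i(\ell)})$ to $S(u+v,g)$, where $\delta_i\le0$ and $\delta_{i(\ell)}=0$. Replacing $v$ by $v'$ cannot increase this maximum. The added term does not increase either, since $|u_i+v_i'|\le\max(|u_i|,|u_i+v_i|)$ and $\|u\|\le\Delta$. ∎

Let $R$ and $p$ be powers of two between $2$ and $2^L$, to be chosen later. Define the *levels*
$$\eta_j=2^{-2L}R^j,\qquad j=0,\dots,j^*,$$
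where $j^*=O(L)$ is the first index with $\eta_{j^*}\ge4\Delta$. For $w\in X$ we have $S(w,g)\le2\|w-u\|\le\eta_{j^*}$.

Given an invertible matrix $B_j$, the *local vector* of $w$ with respect to a point $z$ is
$$
a_j(w,z)=\Bigl(1,\ B_j^{-1}(w-z),\ \frac{G(w)-g_z(w)}{\eta_j}\Bigr)\in\mathbb R^{d+2}.
$$
Let $\kappa$ be the least power of two with $\kappa\ge6d$, and put $C_0=2d\kappa+2$.

**(17) Lemma:** *For every piece $g$ and level $j$ there are an invertible matrix $B_j$, a point $z_j\in B_j\mathbb Z^d$ and a vector $\beta_j\in[-1,1]^{d+1}\times\{1\}$ with the following properties.*

*(i) $B_j$ belongs to a list of $O(L^d)$ dyadic matrices with $O(L)$ digits, and $z_j$ belongs to a grid $\Gamma$. The list and the grid do not depend on $g$, $j$ or $R$.*

*(ii) $S(w,g)=\eta_j\,\beta_j\cdot a_j(w,z_j)$ for all $w$. At level $0$, $\beta_0=(0,\dots,0,1)$.*

*(iii) The function $h(v)=S(z_j+B_jv,g)/\eta_j$ satisfies $h(v)\le1$ for $\|v\|\le1$, and $\|v\|\le C_0\max(1,h(v))$ for all $v$.*

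*(iv) For $j\ge1$, the entries of $B_{j-1}^{-1}B_j$ and of $B_{j-1}^{-1}(z_j-z_{j-1})$ are $O(R)$.*

For $r\in\mathcal R$, let $\rho_r$ be the largest integer power of two with $S(u+\rho_rr,g)\le\eta_j$. Then $2^{-L}\le\rho_r\le\eta_j+2\Delta\le2^{O(L)}$. Among the vectors $\rho_rr/\kappa$, choose $d$ with the largest absolute determinant as the columns of $B_j$. By Cramer's rule,
$$\|B_j^{-1}\rho_rr\|\le\kappa\qquad\text{for all }r\in\mathcal R.$$
Choose $z_j\in B_j\mathbb Z^d$ with $B_j^{-1}(z_j-u)\in[1,2)^d$. This gives (i).

The box $z_j+B_j[-1,1]^d$ lies in $u+B_j[0,3]^d$. Since $3d/\kappa\le1/2$, it lies in the convex hull of $u$ and the points $u+\rho_rr/2$. This proves the first part of (iii).

Next decompose $w-u$ by (16). Since $S(u+2\rho_rr,g)>\eta_j$, convexity shows that each term $\lambda r$ has $\lambda\le2\rho_r\max(1,S(w,g)/\eta_j)$. Hence
$$\|B_j^{-1}(w-u)\|\le2d\kappa\max(1,S(w,g)/\eta_j),$$
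which gives the second part of (iii).

For (ii), take as the first $d+1$ entries of $\beta_j$ the coefficients of the affine function $v\mapsto(g_{z_j}-g)(z_j+B_jv)/\eta_j$. This function is nonnegative at $0$ and at most $1$ on the unit cube. Its coefficients therefore lie in $[-1,1]$.

Now let $j=0$. The convex function $\lambda\mapsto S(u+\lambda r,g)$, $\lambda\ge0$, vanishes exactly on an interval $[0,\lambda_r]$ with $\lambda_r\ge2^{-L}$. Each of its terms is a weight $f^\ell$ or $1$ times a function with nonnegative integer slopes. Beyond $\lambda_r$ its slope is thus at least $2^{-L}$, so $\rho_r\le\lambda_r+2^{-L}\le2\lambda_r$. It follows that $S(\cdot,g)$ vanishes on the box around $z_0$. Hence $g_{z_0}=g$, which completes (ii).

By convexity, $\rho_r$ grows by a factor of at most $R$ from one level to the next. The entries of $B_{j-1}^{-1}B_j$ are therefore at most $R$ in absolute value. Comparing both points with $u$ gives $\|B_{j-1}^{-1}(z_j-z_{j-1})\|\le2dR+2$. ∎

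Put $n_0=6C_0$ and $C_1=2+2dn_0$. Cut $[-1,1]^{d+1}\times\{1\}$ into cubical *cells* of side $1/(1+dn_0)$. The *label* of $g$ at level $j$ consists of

- the matrix $B_j$,
- the residue of the integer vector $B_j^{-1}z_j$ modulo $p$,
- a cell containing $\beta_j$.

There are $O(L^dp^d)$ labels. The *candidates* of a label are the points $z\in\Gamma\cap B_j\mathbb Z^d$ for which $B_j^{-1}z$ has the given residue.

**(18) Definition:** A point $z$ is *sound* for a label at level $j$ if, for every corner $\beta$ of the cell, the function $h_\beta(v)=\beta\cdot a_j(z+B_jv,z)$ satisfies
$$h_\beta(v)\le3\quad\text{for }v\in\{-1,1\}^d,\qquad h_\beta(v)\ge4\quad\text{for }v\in\mathbb Z^d,\ \|v\|=n_0.$$

Moving $\beta$ within a cell changes $h_\beta(v)$ by at most $1$ when $\|v\|\le n_0$. By (17)(iii), the point $z_j$ is therefore sound for the label of $g$, even with $2$ and $5$ in place of $3$ and $4$.

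**(19) Lemma:** *If $z$ is sound for a label at level $j$, then for every $\beta$ in the cell and every $w$,*
$$\|a_j(w,z)\|\le C_1\max\bigl(1,\beta\cdot a_j(w,z)\bigr).$$

The inequalities of (18) extend to the whole cell, and $h_\beta$ is convex. Write $w=z+B_jv$, and suppose that $\|v\|=tn_0$ with $t\ge2$. Round $v/t$ to a nearest integer point $v^\circ$. Then $\|v^\circ\|=n_0$ and $v^\circ=v/t+(1-1/t)v'$ with $\|v'\|\le1$. Hence
$$4\le h_\beta(v)/t+3(1-1/t),$$
so that $h_\beta(v)\ge t$. Thus $\|v\|\le2n_0\max(1,h_\beta(v))$ for every $v$. The last entry of $a_j(w,z)$ lies between $0$ and $h_\beta(v)+1+d\|v\|$, and the bound follows. ∎

### D. The Factorization

A label does not determine $z_j$, but $w$ can be used to guess it. Let $z_j'$ be a candidate minimizing $\|B_j^{-1}(w-z_j')\|$, with ties broken by a fixed rule. It depends only on $w$ and the label. By the triangle inequality,

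$$
\|B_j^{-1}(w-z)\|\ge p/2\qquad\text{for every candidate }z\ne z_j'. \tag{20}
$$

Call $w$ *near* at level $j$ if $\|a_j(w,z_j')\|\le C_1$. Define kernels on $X\times\mathcal G$ by

$$
W_j=\begin{cases}\eta_j\,\beta_j\cdot a_j(w,z_j')&\text{if $w$ is near at level $j$},\\ \eta_j&\text{otherwise},\end{cases}
\qquad
V_j=W_j+\Lambda\eta_j\,H(z_j',z_j),
\tag{21}
$$

where $\Lambda>0$ will be chosen below. If the guess is right and $w$ is near, then $V_j=S$. The last term is a penalty for a wrong guess. We shall show that
$$0\preceq V_0\preceq V_1\preceq\dots\preceq V_{j^*}=S.$$

**1. Passing between levels.** Let $j\ge1$. Choose a dyadic matrix $D$ with $O(L)$ digits, depending only on $B_{j-1}$, such that $\|(D-B_{j-1}^{-1})z\|\le1$ on $\Gamma$. By (17)(iv), the integer vector
$$o=B_{j-1}^{-1}z_{j-1}-\lfloor Dz_j\rfloor$$
has norm $O(R)$. Put two pieces in the same *class* if they have the same labels at levels $j$ and $j-1$ and the same $o$. There are $O(L^{2d}p^{2d}R^d)$ classes.

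Fix a class. The map
$$Z(z)=B_{j-1}(\lfloor Dz\rfloor+o)$$
sends $\Gamma$ into a larger grid and has easy digits. It satisfies $Z(z_j)=z_{j-1}$ for every piece in the class.

Let $\Psi(z)$ be the matrix of the linear map determined by
$$
(1,v,\sigma)\mapsto\Bigl(1,\ B_{j-1}^{-1}(z-Z(z)+B_jv),\ R\sigma+\frac{(g_z-g_{Z(z)})(z+B_jv)}{\eta_{j-1}}\Bigr).
$$
Its entries are tabulated, by the hypothesis of (15). We have

$$
a_{j-1}(w,Z(z))=\Psi(z)\,a_j(w,z),\qquad R\beta_j=\beta_{j-1}\Psi(z_j). \tag{22}
$$

The first identity is immediate. The second follows from the first and (17)(ii), because $G$ is not affine and so the vectors $a_j(w,z_j)$ span $\mathbb R^{d+2}$.

All rows of $\Psi(z_j)$ but the last are $O(R)$, by (17)(iv). So is the last, by the second identity in (22), since the last entry of $\beta_{j-1}$ is $1$. Fix a constant $C_3\ge1$ such that all entries of $\Psi(z_j)$ are at most $C_3R$ in absolute value.

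**2. A test.** There is an easy function $e$ on $\Gamma$, depending only on the class, such that $e(z_j)=1$ for every piece in the class, and such that $e(z)=1$ implies:

- $Z(z)$ is a candidate of the label at level $j-1$;
- $Z(z)$ is sound for that label;
- the entries of $\Psi(z)$ are at most $2C_3R$ in absolute value.

The first condition is tested exactly from the digits. The other two consist of a bounded number of inequalities on tabulated functions, since $G(z)=g_z(z)$. At $z=z_j$ these inequalities hold with a margin of at least $1$, so (12) applies.

**3. The parameters.** Let $F$ be a small integer that bounds the number of digits of a point of $\Gamma$, and that serves in (13) for $e$, for the digits of $Z$ and for the entries of $\Psi$. One $F$ works for all levels, all classes and all $R,p\le2^L$. Put
$$C_2=(d+2)C_1,\qquad\Lambda=4(d+2)C_2C_3F.$$
Let $R$ and $p$ be the least powers of two with
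$$R\ge C_2+\Lambda F,\qquad p\ge2C_1R.$$
They are small, hence at most $2^L$ because $L$ is large. The numbers of labels and classes are now small. Note also that $R\ge2F^2$ and $\Lambda\ge(C_2+1)F$.

**(23) Proposition:** *$V_0\succeq0$ and $V_{j^*}=S$.*

Since $\beta_0=(0,\dots,0,1)$, the kernel $W_0$ is nonnegative and depends on $g$ only through its label. For each label, $H(z_0',z_0)\succeq0$. This gives the first assertion.

At level $j^*$ we have $S\le\eta_{j^*}$, so (17)(ii) and (19) give $\|a_{j^*}(w,z_{j^*})\|\le C_1<p/2$. By (20) the guess is right, and $w$ is near. ∎

**(24) Proposition:** *$V_{j-1}\preceq V_j$ for $1\le j\le j^*$.*

Fix a class. Then $z_j'$ and $z_{j-1}'$ are functions of $w$ alone, while $z_j,z_{j-1},\beta_j,\beta_{j-1}$ are functions of $g$ alone. Write $H_j=H(z_j',z_j)$.

Lemma (9), with $K=K'=1$, gives $\pm W_j\preceq C_2\eta_j$, and likewise at level $j-1$. Also $0\preceq H_{j-1}\preceq F$. Therefore
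$$V_{j-1}\preceq(C_2+\Lambda F)\eta_{j-1}\preceq\eta_j.$$
We distinguish four cases, which depend only on $w$. In three of them we show that $V_j\succeq\eta_j$.

*Case 1: $w$ is not near at level $j$.* Then $V_j\succeq W_j=\eta_j$.

*Case 2: $w$ is near at level $j$ and $e(z_j')=0$.* Since $e(z_j)=1$, (13)(i) gives $FH_j\succeq1$. Hence $V_j\succeq(\Lambda/F-C_2)\eta_j\succeq\eta_j$.

In the remaining cases $w$ is near at level $j$ and $e(z_j')=1$. Put $a^*=a_{j-1}(w,Z(z_j'))$. By (22),
$$
W_j=\eta_{j-1}\,\beta_{j-1}\cdot a^*+\eta_{j-1}\,\beta_{j-1}\bigl(\Psi(z_j)-\Psi(z_j')\bigr)a_j(w,z_j').
$$
Apply (13)(ii) with $\mu=2C_3R$ to each entry of $\Psi$, and then (9). The second term is
$$\succeq-\eta_{j-1}(d+2)^2C_1\cdot2C_3RF\,H_j=-\tfrac12\Lambda\eta_jH_j.$$
Consequently

$$
V_j\succeq\eta_{j-1}\,\beta_{j-1}\cdot a^*+\tfrac12\Lambda\eta_jH_j. \tag{25}
$$

We also need the following remark. Let $\gamma\ge1$ be a constant. On the set of $w$ where $\|a^*\|>C_1$ and $\|a^*\|\ge C_1\gamma$, we have

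$$
\beta_{j-1}\cdot a^*\succeq\gamma. \tag{26}
$$

Indeed, $Z(z_j')$ is sound, so (19) gives $\beta\cdot a^*-\gamma\ge0$ at each of the $2^{d+1}$ corners $\beta$ of the cell. These are functions of $w$. The vector $\beta_{j-1}$ is a convex combination of the corners, with weights depending only on $g$.

*Case 3: $Z(z_j')\ne z_{j-1}'$.* The point $Z(z_j')$ is a candidate, so (20) gives $\|a^*\|\ge p/2\ge C_1R$. By (25) and (26), $V_j\succeq R\eta_{j-1}=\eta_j$.

*Case 4: $Z(z_j')=z_{j-1}'$.* If $w$ is near at level $j-1$, then $\eta_{j-1}\beta_{j-1}\cdot a^*=W_{j-1}$. If not, (26) with $\gamma=1$ gives $\eta_{j-1}\beta_{j-1}\cdot a^*\succeq W_{j-1}$. Applying (13)(i) to the digits of $Z$ gives
$$H_{j-1}=H(Z(z_j'),Z(z_j))\preceq F^2H_j\preceq\tfrac12RH_j.$$
Hence (25) yields $V_j\succeq W_{j-1}+\Lambda\eta_{j-1}H_{j-1}=V_{j-1}$. ∎

There are $O(L)$ levels, so (23) and (24) give $S\succeq0$. This proves (15), and with it Theorems (5) and (3)(a).

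## III. LOWER BOUNDS AND SPECIAL CASES

### A. Lower Bounds

We first prove Theorem (3)(b). Fiorini, Rothvoss and Tiwary [6] show that for every $k\ge3$ there is a convex $k$-gon with vertices in $\{1,\dots,2k\}\times\{1,\dots,4k^2\}$ whose linear representations all have size $\Omega(\sqrt{k/\log k})$.

Since $\varphi$ is not linear on $\operatorname{pos}M$, it has a breakpoint along some rational segment in this cone. There are therefore rational vectors $t_0,v$ and numbers $\gamma_0$ and $\gamma>0$ such that
$$\varphi(t_0-\lambda v)=\varphi(t_0)+\gamma_0\lambda+\gamma\lambda_+\qquad(|\lambda|\le1).$$
Take $\xi^\ell=t_0+\lambda_\ell v$ with $\lambda_\ell\in[0,1]$. For $\lambda\in[0,1]$, the function $Q(\lambda v)$ is then an affine function plus
$$\gamma\sum_\ell f^\ell(\lambda-\lambda_\ell)_+.$$

Divide the first coordinate of the polygon by $2k$. The polygon is the intersection of the region above its lower boundary and the region below its upper boundary. Sizes add under intersection, so one of these regions needs size $\Omega(\sqrt{k/\log k})$. After a reflection we may assume it is the first.

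Let the $\lambda_\ell$ be the breakpoints of that boundary, and let the $f^\ell$ be its jumps in slope divided by their sum. That sum is the difference of the two extreme slopes, so all these numbers have $O(\log k)$ digits. The region is obtained from the epigraph of $Q$ by an affine substitution and two further inequalities. This proves (3)(b). ∎

Next we show that the second stage cannot be allowed to grow freely.

**(27) Proposition:** *Let $k=2^n$. There is a second stage with $n^2+1$ rows, $2n^2+2$ columns and entries in $\{0,\pm1\}$, and a uniform distribution on $k$ integer points of norm at most $n^2$, such that*
$$\operatorname{size}(Q)\ge k^{\log_2(3/2)}-2n^2-1.$$

Since $\log_2(3/2)>0.58$, the factor $CL^C$ in (3)(a) cannot be replaced by a polynomial in $L$ and the encoding length of $(M,q)$.

Index the rows by $0$ and by the pairs $ij$ with $1\le i,j\le n$. The second stage minimizes $y_0^+$ subject to
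$$
y_{ij}^+-y_{ij}^-=t_{ij},\qquad y_0^+-y_0^--\sum_iy_{ii}^--\sum_{i\ne j}y_{ij}^+=t_0,\qquad y\ge0.
$$
Its value is
$$\varphi(t)=\Bigl(t_0+\sum_i(-t_{ii})_++\sum_{i\ne j}(t_{ij})_+\Bigr)_+.$$
For each $\alpha\in\{0,1\}^n$ put $\xi^\alpha_{ii}=1-\alpha_i$, $\xi^\alpha_{ij}=\alpha_i\alpha_j$ for $i\neq j$, and $\xi_0^\alpha=-1-\sum_{i\ne j}\alpha_i\alpha_j$. On the cube $\chi_0=0$, $0\le\chi_{ij}\le1$, we have $Q(\chi)\le0$ exactly when
$$1-\sum_i\alpha_i\chi_{ii}+\sum_{i\ne j}\alpha_i\alpha_j\chi_{ij}\ge0\qquad\text{for all }\alpha.$$

This polytope has a representation of size $\operatorname{size}(Q)+2n^2$. It contains the points $\chi_{ij}=\alpha_i'\alpha_j'$ for $\alpha'\in\{0,1\}^n$, where the slacks are $(1-\alpha\cdot\alpha')^2$. By Farkas' lemma, the matrix of these slacks has nonnegative rank at most $\operatorname{size}(Q)+2n^2+1$. It is the matrix used in [5], and Kaibel and Weltge [9] show that its nonnegative rank is at least $(3/2)^n$. ∎

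### B. Special Cases

**1. $\varphi$ is linear on $\operatorname{pos}M$.** This includes the case of a square nonsingular $M$ treated in [14]. By Section II.A, $\operatorname{size}(Q)=O(1)$. For rational second stages, Theorem (3)(b) shows that this is the only case in which the worst-case exponent of $k$ is below $1/2$.

**2. The distribution is a sample.** Here the square root is typical.

**(28) Proposition:** *Suppose that $\operatorname{pos}M=\mathbb R^m$ and that $\varphi$ is not linear. Let $\xi^1,\dots,\xi^k$ be drawn independently from a bounded density with finite mean, and let $f^\ell=1/k$. Then, with probability $1-O(1/k)$,*
$$\sqrt k-m-2\ \le\ \operatorname{size}(Q)\ \le\ C\sqrt k\,(\log k)^{C}.$$
*The constants may also depend on the density.*

By Markov's inequality, all $\|\xi^\ell\|\le k^2$ except with probability $O(1/k)$. There are $O(k^{d+1})$ cyclic sums in (4). Each is identically zero, or has a nonzero coefficient vector, from a fixed finite set, on some $\xi^\ell$. In the second case, condition on the other points. The probability that $\|\xi^\ell\|\le k^2$ and the sum is below $k^{-d-2m}$ in absolute value is $O(k^{2m-2}k^{-d-2m})$. So the precision is $O(\log k)$ with probability $1-O(1/k)$, and (5) gives the upper bound.

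For the lower bound we count parameters as in [6]. Choose a rational $v$ with $\varphi(v)+\varphi(-v)>0$. Each function $\lambda\mapsto\varphi(\xi^\ell-\lambda v)$ has a breakpoint of the form
$$\lambda_\ell=\frac{(\pi_i-\pi_{i'})\xi^\ell}{(\pi_i-\pi_{i'})v},$$
and this is also a breakpoint of $Q(\lambda v)$. For each of the finitely many choices of index pairs, these $k$ numbers have a joint density. They are therefore almost surely algebraically independent.

A representation of size $N$ needs at most $(N+m+2)^2$ coefficients. By Fourier–Motzkin elimination, the breakpoints lie in the field these coefficients generate. Hence $(N+m+2)^2\ge k$. ∎

**3. $\xi$ is uniform on an integer cube.** Here no large tables are needed.

**(29) Proposition:** *Let $M$ and $q$ be rational, and let $\xi$ be uniform on $\{1,\dots,n\}^m$, so that $k=n^m\ge2$. Then $\operatorname{size}(Q)\le C(\log_2 k)^{C}$ with $C=C(M,q)$.*

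The precision is $O(\log k)$. We verify the hypothesis of (15) with $s=0$.

Fix $i$. The condition that $i$ is the first maximizing index at $z$ consists of $d$ inequalities on $\xi$. After clearing denominators and rounding, they have fixed integer coefficients and integer right-hand sides whose digits are easy functions of $z$.

The coefficients that (6) contributes to $g_z$ are linear combinations of the number of points of the cube satisfying these inequalities, and of the sums of their coordinates. A sum of the coordinate $\xi_\nu$ is again a count of integer points, with one more variable running from $1$ to $\xi_\nu$.

For a fixed integer matrix, the number of integer solutions of a bounded system of inequalities is a piecewise quasi-polynomial in the integer right-hand side [15]. That is, it equals one of finitely many fixed polynomials, selected by fixed linear inequalities and congruences. The selecting conditions are easy. Each polynomial expands into a small number of monomials of bounded degree in the digits. The counts are thus tabulated with $s=0$. The added term of $G$ is handled as in the Appendix, and (15) and (8) complete the proof. ∎

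For a fixed rational second stage, the results are as follows.

| Assumptions | $\operatorname{size}(Q)$ |
|---|---|
| $\varphi$ linear on $\operatorname{pos}M$ | $O(1)$ |
| $\varphi$ not linear, worst case over data of $O(\log k)$ bits | $\sqrt k$, up to powers of $\log k$ |
| Sample as in (28), with high probability | $\sqrt k$, up to powers of $\log k$ |
| $\xi$ uniform on an integer cube | at most a power of $\log k$ |

We have not determined the logarithmic factors. We also do not know whether $L$ can be replaced by $\log k$ for arbitrary real data. For $m=1$ that question is, up to logarithms, the square-root problem for arbitrary polygons discussed in [10, 11].

## Appendix

We prove Proposition (14) by combining linear hashing [3] with the dyadic decomposition used in range searching [1]. Let $s=\lceil\log_2k\rceil$.

**(A1) Lemma:** *Let $Y(z)$ be a string of $O(L)$ easy digits. Let $\tau$ be a real function of such strings, with $|\tau|\le2^{O(L)}$, that is nonzero on at most $k$ of them. Then $\tau(Y(z))$ is tabulated.*

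Call the strings where $\tau\ne0$ *keys*. Under a random linear map over $\mathbb F_2$ into $\mathbb F_2^{s+1}$, a given key has the same image as some other key with probability less than $1/2$. Some linear map is therefore injective on at least half of the keys. Repeating with the remaining keys, we partition them into at most $s+1$ sets, each with a linear map $h$ that is injective on it.

For each set, store at the address $h(Y)$ the key $Y$ and its value. At unused addresses store any string and the value zero. The digits of $h(Y(z))$ are parities of easy functions, hence easy. Each digit of the string stored at that address is one further gate with $s+1$ inputs. The test that this string equals $Y(z)$ is therefore easy.

The stored value multiplied by the outcome of the test is a table with $s+2$ easy inputs. The sum of these tables is $\tau(Y(z))$. ∎

**(A2) Lemma:** *Let $i(\ell,z)$ be the first maximizing index in the $\ell$-th term of (6). For fixed $i$ and any numbers $|\omega_\ell|\le2^{O(L)}$, the function $\sum_\ell\omega_\ell\,\mathbf 1[i(\ell,z)=i]$ is tabulated on every grid.*

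The event $i(\ell,z)=i$ means that $z_i-z_{i'}\ge\zeta_i^\ell-\zeta_{i'}^\ell$ for all $i'\ne i$, strictly when $i'<i$. Multiply by $2^J$, add a large constant and round the right-hand sides. The conditions become
$$Y_{i'}(z)>y_{\ell i'}\qquad(i'\ne i),$$
where both sides are nonnegative integers written with the same number $O(L)$ of digits. The digits of $Y_{i'}$ are easy.

We have $Y>y$ if and only if there is a position $t$ such that the $t$-th digit of $y$ is $0$, and the first $t$ digits of $Y$ are the first $t-1$ digits of $y$ followed by $1$. There is at most one such position.

Split the sum according to these $d$ positions. This gives $O(L^d)$ terms. Each is a function of the corresponding $d$ prefixes, and each $\ell$ contributes to at most one value of those prefixes. Lemma (A1) applies to every term. ∎

The coefficients that (6) contributes to $g_z$ are sums of functions of the form (A2), with $\omega_\ell=f^\ell$ or $\omega_\ell=-f^\ell\zeta_i^\ell$. The term $(\|w\|-\Delta)_+$ contributes one of $2d+1$ affine functions, selected by a bounded number of easy comparisons. This proves (14). ∎
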